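# Combining inconsistent marginal distributions: a sharp condition for convergence of the iterative algorithm

Claude

*Autonomous unpublished manuscript*

**Keywords:** Combining probabilities; Kullback–Leibler divergence; EM algorithm; Marginal problem; Linear opinion pool

## Abstract

Kracík proposed an iterative algorithm for combining marginal distributions by minimizing a weighted sum of Kullback–Leibler divergences. He proved convergence of the minimized function for finite ranges and uniformly positive iterates. Here the iterates themselves are studied, for discrete or continuous variables, under the assumption that some minimizer has finite divergence from the initial density. They are shown to converge in total variation to a minimizer whenever a log-log integral, determined by the disagreement among the given marginals, is infinite. For consistent marginals this condition always holds, and for two marginals it is not needed. The condition is sharp: every bound on the disagreement with a finite integral is met by a problem with five marginals and countable ranges whose iterates oscillate.

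## 1. Introduction

Experts who describe overlapping groups of variables rarely supply marginals of one joint distribution. Kracík [1] resolves the conflict by minimizing a weighted sum $\mathcal D$ of Kullback–Leibler divergences, using an iteration $\varphi_{k+1}=A\varphi_k$. There are usually many minimizers, so convergence of the numbers $\mathcal D(\varphi_k)$ does not show that the algorithm selects a combined distribution. This paper examines when it does.

### 1.1. State of the art

The main convergence result of [1], Proposition 5.1, states that $\mathcal D(\varphi_k)\to\min\mathcal D$ if the ranges are finite and all $\varphi_k$ have a common positive lower bound. Convergence of $(\varphi_k)$ is left there as a working hypothesis, and the continuous case remains open [1, Remarks 5.1 and 5.3].

The iteration is an EM algorithm of the Richardson–Lucy type. For finite ranges, its convergence from any positive initial point therefore follows from Csiszár and Tusnády [2] and Vardi, Shepp and Kaufman [3]. A related algorithm for inconsistent finite tables is due to Vomlel [4].

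For infinite ranges, the theory of [2] gives convergence of the values; see Chae, Martin and Walker [5, Theorem 3.1], who discuss the iterates when the minimizer is unique. Resmerita, Engl and Iusem [6] treat solvable integral equations with bounded kernels. Pouchol and Verdier [7] study weak cluster points for finitely many measurements. In the present problem the kernel is singular, the data are infinite-dimensional and inconsistent, and the minimizer is not unique.

The operator $A$ averages the projections which iterative proportional fitting applies cyclically. For the cyclic procedure on general spaces, convergence theorems with consistent data and additional regularity assumptions are given by Rüschendorf [8] and by Shi and Estep [9]. The latter authors note that convergence is not known for a method based on averaging the projections.

### 1.2. Short problem description

A minimizer $\pi$ of $\mathcal D$ assigns to the $p$th expert a *share* $w_p(x)\in[0,1]$, defined in (3.3). Let $G(\theta)$ be the largest, over $p$, of the $\pi$-probabilities of $\{0<w_p<\theta\}$, and put

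$$
J(G)=\int_0^1\ln^+\ln\frac1{G(\theta)}\,\frac{\mathrm d\theta}{\sqrt\theta},\tag{1.1}
$$

where $\ln^+t=\ln\max(t,1)$ and $1/0=\infty$. Suppose that $\mathcal D(\varphi_0)$ and the divergence $\mathsf D(\pi\|\varphi_0)$ are finite. We prove that $J(G)=\infty$ implies convergence of $\varphi_k$ to a minimizer, in total variation and in Kullback–Leibler divergence. We also prove that, for a positive nondecreasing function $H\le1$, the bound $G\le H$ near zero guarantees convergence in all such problems **if and only if** $J(H)=\infty$.

### 1.3. Structure of the paper

Section 2 explains the role of the shares, and Section 3 fixes the notation. Section 4 contains the basic estimates. Convergence is proved in Section 5 and sharpness in Section 6. Section 7 summarizes the results. Elementary inequalities are collected in the appendix.

## 2. Opinion pool view on the iterative algorithm

This section is informal and is not used in the proofs.

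A minimizer is a linear opinion pool of the experts' marginals, each completed by the conditional distribution of the minimizer itself [1, Remark 4.2]. The share $w_p(x)$ is the fraction of the pooled density at $x$ contributed by the $p$th expert. For consistent experts the nonzero shares equal the weights. A very small positive share means that an expert is almost completely overruled at $x$.

Such an expert still imposes a lower bound on a marginal of every iterate. This bound acts as a ratchet. It prevents a probability from becoming extremely small, but it hardly opposes a later increase. Infinitely many ratchets can move the iterates along the set of minimizers forever. The integral (1.1) decides whether a given bound on $G$ leaves room for enough of them.

## 3. Notation and problem formulation

The following conventions are used.

- $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_n$ carries a product of $\sigma$-finite measures, for example Lebesgue or counting measures. A *pdf* is a probability density with respect to it. Pointwise relations hold almost everywhere.
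- Nonempty index sets $\mathcal I_1,\dots,\mathcal I_P$ cover $\{1,\dots,n\}$. We write $x^{[p]}=(x_i)_{i\in\mathcal I_p}$, and $g^{[p]}$ is the corresponding marginal of an integrable function $g$. Functions of $x^{[p]}$ are also regarded as functions of $x$.
- We put $d(a,b)=a\ln(a/b)-a+b$, $\ \ell(z)=z-1-\ln z$, and $q(z)=z+1/z-2$, with the usual limiting values. The Kullback–Leibler divergence of two pdfs is $\mathsf D(f\|g)=\int d(f,g)$.

### 3.1. Problem formulation

We are given pdfs $f_p(x^{[p]})$ and weights $\alpha_p>0$ with sum one. Put $\nu_p=\alpha_pf_p$ and

$$
\mathcal D(f)=\sum_p\alpha_p\mathsf D(f_p\|f^{[p]}),\qquad \mathcal F=\{f\text{ a pdf}:\mathcal D(f)<\infty\}.\tag{3.1}
$$

A *minimizer* is an element of $\mathcal F$ minimizing $\mathcal D$. For $\varphi_0\in\mathcal F$, the algorithm of [1] is

$$
\varphi_{j+1}=A\varphi_j=\varphi_jR_j,\qquad R_j=\sum_p\frac{\nu_p}{\varphi_j^{[p]}},\tag{3.2}
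$$

where a term is zero if $\nu_p=0$. By [1, Proposition 4.1], $\mathcal D(Af)\le\mathcal D(f)$ for all $f\in\mathcal F$. Keeping only the $p$th term in (3.2) gives $\varphi_{j+1}^{[p]}\ge\nu_p$. Hence $R_j\le P$ for $j\ge1$.

The *shares* of $\pi\in\mathcal F$ and their sum are

$$
w_p=\nu_p/\pi^{[p]}\ \text{ on }\{\nu_p>0\},\qquad w_p=0\ \text{ elsewhere},\qquad W=\sum_pw_p.\tag{3.3}
$$

For a minimizer $\pi$ we define

$$
G(\theta)=\max_p\int_{\{0<w_p<\theta\}}\pi^{[p]},\qquad 0<\theta\le1.
$$

This function is nondecreasing and left-continuous, and $G(0+)=0$.

## 4. Theoretical results

We start with the standard optimality condition, in a form suited to later use.

**Proposition 4.1.** *A pdf $\pi\in\mathcal F$ is a minimizer if and only if $W\le1$. In that case $W=1$ on $\{\pi>0\}$, and every pdf $f$ satisfies*

$$
\mathcal D(f)-\mathcal D(\pi)=\sum_p\int\ell(z_p)\,\nu_p+\int(1-W)f,\qquad z_p=\frac{f^{[p]}}{\pi^{[p]}}.\tag{4.1}
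$$

*The shares and the function $G$ are the same for all minimizers.*

**Proof.** We have

$$
\mathcal D(f)-\mathcal D(\pi)=-\sum_p\int\nu_p\ln z_p,\qquad \sum_p\int z_p\nu_p=\int Wf.
$$

If $W\le1$, these identities give (4.1), so $\pi$ is a minimizer.

Conversely, let $\pi$ be a minimizer. Comparison with $(1-t)\pi+tf$ gives $\sum_p\int t^{-1}\ln(1+t(z_p-1))\,\nu_p\le0$. For $t\le1/2$ the integrands are bounded below, and they increase to $z_p-1$ as $t\downarrow0$. Thus $\int Wf\le1$ for every pdf $f$, which means that $W\le1$.

Since $\int W\pi=1$, we get $W=1$ on $\{\pi>0\}$. If $f$ is another minimizer, (4.1) forces $z_p=1$ on $\{\nu_p>0\}$. □

For a fixed minimizer $\pi$, put

$$
z_{j,p}=\frac{\varphi_j^{[p]}}{\pi^{[p]}},\qquad \Delta_j=\mathcal D(\varphi_j)-\mathcal D(\pi),\qquad \delta_j=\int\pi\ln R_j,\qquad Q_j=\sum_p\int q(z_{j,p})\,\nu_p.
$$

Relation (4.2) below is classical [2]. Relation (4.3) uses the bound $R_j\le P$ supplied by the marginal structure.

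**Proposition 4.2.** *If $\mathsf D(\pi\|\varphi_0)<\infty$, then*

$$
\Delta_j\le\delta_j=\mathsf D(\pi\|\varphi_j)-\mathsf D(\pi\|\varphi_{j+1}).\tag{4.2}
$$

*In particular, $\sum_j\delta_j\le\mathsf D(\pi\|\varphi_0)$. Whenever $R_j\le P$, we also have*

$$
Q_j\le\sum_p\int\Big(\frac1{z_{j,p}}-1\Big)\nu_p\le(P+1)\delta_j.\tag{4.3}
$$

**Proof.** On $\{\pi>0\}$ we have $R_j=\sum_pw_p/z_{j,p}$ and $\sum_pw_p=1$. Jensen's inequality gives $\ln R_j\ge-\sum_pw_p\ln z_{j,p}$. The right-hand side is $\pi$-integrable, with integral $\Delta_j$. Relation (4.2) follows by induction from $\varphi_{j+1}=\varphi_jR_j$; the number $\delta_j$ is finite because $\mathsf D(\pi\|\varphi_{j+1})\ge0$.

Put $S=\sum_pw_pz_{j,p}$. Then $\int S\pi=\sum_p\int z_{j,p}\nu_p=\int W\varphi_j\le1$, which proves the first inequality in (4.3). On $\{\pi>0\}$, the Cauchy–Schwarz inequality gives $1/R_j\le S$. By (A.4),

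$$
R_j-1=\ln R_j+\ell(R_j)\le\ln R_j+P\,\ell(1/R_j)\le(P+1)\ln R_j+P(S-1).
$$

Integration against $\pi$ proves the second inequality. □

## 5. Convergence for general random variables

The proof of the main result compares an early iterate with a well-chosen later one, as Hanke, Neubauer and Scherzer [10] do for the Landweber iteration. Here the later iterate must first be truncated, and the integral (1.1) controls the cost of the truncation.

**Proposition 5.1.** *Let $\varphi_0\in\mathcal F$. Suppose that some minimizer $\pi$ satisfies $\mathsf D(\pi\|\varphi_0)<\infty$, and that $J(G)=\infty$. Then $\varphi_k$ converges in $L^1$ to a minimizer $\varphi_\infty$. Moreover, for $k\ge1$,*

$$
\mathsf D(\varphi_\infty\|\varphi_k)\le2(P+1)\sum_{j\ge k}\delta_j\le2(P+1)\,\mathsf D(\pi\|\varphi_k).\tag{5.1}
$$

*In particular, $\mathsf D(\varphi_\infty\|\varphi_k)\to0$.*

**Proof.** *Truncation.* For $m\ge1$, let $\theta_m$ be the largest $\theta\in(0,1]$ with $G(\theta)\le(2P)^{-m}$. Put

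$$
B_p=\{\nu_p>0,\ 2\le z_{m,p}\le P^m\}.
$$

Let $\psi_m(x)=0$ if $x^{[p]}\in B_p$ for some $p$, and $\psi_m(x)=\varphi_m(x)$ otherwise. The removed mass is $\eta_m=\int(\varphi_m-\psi_m)$.

On $B_p\cap\{w_p\ge\theta_m\}$, (A.3) gives $\varphi_m^{[p]}\le7\ell(z_{m,p})\nu_p/\theta_m$. On the rest of $B_p$ we use $\varphi_m^{[p]}\le P^m\pi^{[p]}$. By (4.1),

$$
\eta_m\le7\Delta_m/\theta_m+P2^{-m}.\tag{5.2}
$$

Let $\tilde z_p=\psi_m^{[p]}/\pi^{[p]}$ on $\{z_{m,p}<2\}$, and $\tilde z_p=0$ elsewhere. Then $|\tilde z_p-1|\le1$. On $\{z_{m,p}<2\}$, (A.3) yields

$$
(\tilde z_p-1)^2\le2(z_{m,p}-1)^2+2(z_{m,p}-\tilde z_p)^2\le8\ell(z_{m,p})+4(z_{m,p}-\tilde z_p).
$$

Elsewhere $(\tilde z_p-1)^2=1\le4\ell(z_{m,p})$. Since $\nu_p\le\pi^{[p]}$, it follows that

$$
Y_m:=\sum_p\int(\tilde z_p-1)^2\nu_p\le8\Delta_m+4P\eta_m.\tag{5.3}
$$

*Comparison of two iterates.* Let $1\le j<m$. From $\ln R_j\le R_j-1\le R_j-W$ we get

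$$
\int\psi_m\ln R_j\le\sum_p\int\frac{\psi_m^{[p]}}{\pi^{[p]}}\Big(\frac1{z_{j,p}}-1\Big)\nu_p .
$$

The $p$th integrand is nonpositive on $\{z_{m,p}\ge2\}$. Indeed, it vanishes on $B_p$, and $z_{m,p}>P^m$ implies $z_{j,p}>1$ because $\varphi_m\le P^{m-j}\varphi_j$. We may therefore replace the first factor by $\tilde z_p=1+(\tilde z_p-1)$. Using (4.3), (A.2) and the Cauchy–Schwarz inequality, we obtain

$$
\int\psi_m\ln R_j\le(P+1)\delta_j+Q_j+\sqrt{Y_mQ_j}\le2(P+1)\delta_j+\sqrt{(P+1)Y_m\delta_j}.
$$

Put $s_m=m^{-1}\sum_{j=0}^{m-1}\sqrt{\delta_j}$ and $K_k=2(P+1)\sum_{j\ge k}\delta_j$. For $1\le k<m$, summation gives

$$
\int d(\psi_m,\varphi_k)=\eta_m+\sum_{j=k}^{m-1}\int\psi_m\ln R_j\le K_k+\eta_m+ms_m\sqrt{(P+1)Y_m}.\tag{5.4}
$$

*Choice of $m$.* Let $N(\theta)=\ln(1/G(\theta))/\ln(2P)$. Then $\theta\le\theta_m$ if and only if $m\le N(\theta)$. Since $J(G)=\infty$,

$$
\sum_{m\ge1}\frac{\sqrt{\theta_m}}m=\int_0^1\sum_{1\le m\le N(\theta)}\frac1m\,\frac{\mathrm d\theta}{2\sqrt\theta}\ge\int_0^1\ln^+N(\theta)\,\frac{\mathrm d\theta}{2\sqrt\theta}=\infty.
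$$

On the other hand, Hardy's inequality gives $\sum_ms_m^2\le4\sum_j\delta_j<\infty$. Hence $ms_m^2/\sqrt{\theta_m}\to0$ along a subsequence, to which $m$ is restricted from now on.

Monotonicity of $\Delta_j$ and (4.2) give $\Delta_m\le s_m^2$. By (5.2),

$$
(\Delta_m+\eta_m)(ms_m)^2\le8(ms_m^2)^2/\theta_m+P2^{-m}(ms_m)^2\to0.
$$

Also $\eta_m\to0$. If all $\delta_j$ vanish, this follows from (5.2). Otherwise it follows from the last display, because $ms_m$ is eventually bounded away from zero. Thus (5.3) and (5.4) imply

$$
\limsup_m\int d(\psi_m,\varphi_k)\le K_k\qquad\text{for every }k\ge1.\tag{5.5}
$$

*Conclusion.* By (A.1), (5.5) and the triangle inequality, $\|\sqrt{\varphi_k}-\sqrt{\varphi_{k'}}\|_2\le\sqrt{K_k}+\sqrt{K_{k'}}$. As $K_k\to0$, the whole sequence $(\varphi_k)$ converges in $L^1$ to a pdf $\varphi_\infty$, and so does the subsequence $(\psi_m)$. Fatou's lemma in (5.5), together with (4.2), proves (5.1). Since $\Delta_k\to0$, Fatou's lemma in (4.1) shows that $\varphi_\infty$ is a minimizer. □

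**Corollary 5.1.** *Let $\varphi_0\in\mathcal F$, and let $\mathsf D(\pi\|\varphi_0)<\infty$ for some minimizer $\pi$. Then $\varphi_k$ converges in $L^1$ to a minimizer in each of the following cases:*

1. *the $f_p$ are marginals of a common pdf;*
2. *each ratio $\pi^{[p]}/f_p$ is bounded on $\{f_p>0\}$;*
3. *$P=2$, with arbitrary $f_1$ and $f_2$.*

**Proof.** In the first two cases $G$ vanishes near zero, so $J(G)=\infty$.

Let $P=2$. If the index sets are disjoint, the first case applies. Otherwise let $u$ denote the common coordinates, and put $\bar f(u)=\alpha_1f_1(u)+\alpha_2f_2(u)$. Consider the pdf $\bar f(u)f_1(x^{[1]}|u)f_2(x^{[2]}|u)$, with undefined conditional pdfs chosen arbitrarily. Its shares on $\{f_p>0\}$ are $\alpha_pf_p(u)/\bar f(u)$. By Proposition 4.1 it is a minimizer, so these are also the shares of $\pi$.

Let $E_N$ be the set of $u$ for which neither of these two ratios lies in $(0,1/N)$. The pdfs $\pi=A\pi$ and $\varphi_k$, $k\ge1$, all have $u$-marginal $\bar f$. Restrict them and the $\nu_p$ to $\{u\in E_N\}$, and divide by $\int_{E_N}\bar f$. This gives an iteration of the form (3.2) with the same shares on $E_N$, so its function $G$ vanishes near zero. (One weight may become zero, which does not affect the proofs above.)

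Hence $\varphi_k$ converges in $L^1$ on $\{u\in E_N\}$. The remaining mass $\int_{E_N^c}\bar f$ does not depend on $k$ and tends to zero as $N\to\infty$. So $\varphi_k$ converges in $L^1$, and the limit is a minimizer as before. □

**Remark 5.1.** For finite ranges and positive $\varphi_0$, all assumptions of Proposition 5.1 hold automatically. The proposition thus contains [1, Proposition 5.1] and the known convergence of the iterates in the finite case.

## 6. Sharpness for discrete random variables

**Proposition 6.1.** *Let $H:(0,1]\to(0,1]$ be nondecreasing with $J(H)<\infty$. There are a problem with $n=4$, $P=5$ and countable ranges, a minimizer $\pi$, and an everywhere positive $\varphi_0\in\mathcal F$, such that*

- *$\mathsf D(\pi\|\varphi_0)<\infty$ and $G\le H$ on $(0,1/8]$;*
- *the sequence $(\varphi_k(x))$ has no limit for some $x\in\mathcal X$.*

The iterates will be forced to follow a slowly turning ray issuing from $\pi$. The angles of the turns are square summable but not summable. This geometric device is familiar from counterexamples in Hilbert space, such as Hundal's [11]. Encoding coefficients in marginal constraints by chains of doublings is an idea used by De Loera and Onn [12].

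Below, $\rho>0$ is a sufficiently small absolute constant and $r_0\ge\rho^{-3}$ is an integer. The letter $C$ and the symbol $O$ refer to absolute constants, independent of $\rho$, $r_0$ and $H$.

### 6.1. Construction

*Parameters.* Put $\sigma_l=\exp(-2^{l/2})$. For $l\ge0$, let $h_l$ be the length of the interval $\{s\in(0,1]:H(s^2)<2\sigma_{l-1}\}$. A given $s$ belongs to at most $C+C\ln^+\ln(1/H(s^2))$ of these intervals. Therefore $\sum_lh_l<\infty$. Define

$$
e_l=h_l+(l+1)^{-2},\qquad\theta_l=e_{l+1}^2,\qquad\varepsilon_l=2^{-l}e_l^2.
$$

The sequence $(e_l)$ is decreasing and summable, and $H(\theta_l)\ge2\sigma_l$ whenever $\theta_l\le1$.

For $r=r_0,r_0+1,\dots$ choose integers $\lambda_r$ successively, and let $\kappa_r$ be the largest integer with $2^{\kappa_r}\varepsilon_{\lambda_r}\le r^{-6}$. Take $\lambda_r$ so large that $\lambda_r\ge r^8$ and $\sum_{l\ge\lambda_r}e_l\le r^{-12}$. For $r>r_0$ require also

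$$
\lambda_r>\kappa_{r-1},\qquad\sum_{l<\lambda_{r-1}}l2^l\sqrt{\varepsilon_{\lambda_r}/\theta_l}\le\frac1r.\tag{6.1}
$$

Then $\lambda_r<\kappa_r<\lambda_{r+1}$. Write $\lambda=\lambda_{r_0}$. Let $r(l)=r$ for $\lambda_r\le l<\lambda_{r+1}$, and $r(l)=1$ for $l<\lambda$. Put

$$
\omega_l=\frac1{l+1}+\sum_{j\ge\max(l,\lambda)}r(j)^3e_j .
$$

This sequence decreases, $\omega_0\le2$, and $\omega_{\lambda_r}\le2r^{-8}$. The directions $\beta_r=(\beta_r^1,\beta_r^2)$ are

$$
\beta_r^1=r^{-1}\lfloor r(2+\sin\ln r)/4\rfloor,\qquad\beta_r^2=1-\beta_r^1.
$$

For $r\ge r_0$ both coordinates are at least $1/5$, and $\beta_{r+1}-\beta_r=O(1/r)$. Both $1/4$ and $3/4$ are cluster points of $(\beta_r^1)$.

*Ranges.* We define a set $V$ of vertices. Each level $l\ge0$ has six *chain vertices* $a_l^i,b_l^i,c_l^i$, $i=1,2$. For $l\ge\lambda$ and $r=r(l)$, level $l$ also has vertices $s_{l,1},\dots,s_{l,2r}$. For these $l$ there is one further vertex $u_l=s_{l,2r+1}$, to which no level is assigned.

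Split $\{s_{l,1},s_{l,3},\dots,s_{l,2r-1}\}$ into sets $S_l^1,S_l^2$ of sizes $r\beta_r^1,r\beta_r^2$. For $l<\lambda$ these sets are empty. Three partitions of $V$ are given by the following blocks, with $1\le j\le r(l)$:

$$
\begin{aligned}
\mathcal X_1&:\quad\{a_l^i,b_l^i,c_l^i\}\cup S_l^i;\\
\mathcal X_2&:\quad\{b_l^i,a_{l+1}^i\},\quad\{s_{l,2j-1},s_{l,2j}\};\\
\mathcal X_3&:\quad\{c_l^i,a_{l+1}^i\},\quad\{s_{l,2j},s_{l,2j+1}\}.
\end{aligned}
$$

In each partition, all unlisted vertices form one *remainder block*.

A vertex is determined by its three blocks. Indeed, $\mathcal X_1$ separates the listed pairs of $\mathcal X_2$, and $\mathcal X_2$ separates those of $\mathcal X_3$. Only $a_0^1$ and $a_0^2$ lie in no listed pair, and $\mathcal X_1$ separates them. We may thus regard $V$ as a subset of $\mathcal X_1\times\mathcal X_2\times\mathcal X_3$.

Let $\mathcal X_4=\{+,-\}$ and take the index sets

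$$
\{1,4\},\quad\{2,4\},\quad\{3,4\},\quad\{1,2,3\},\quad\{1,2,3,4\}.
$$

The points $(v,\pm)$ inherit the level of $v$, and they are *chain points* if $v$ is a chain vertex. A *cell* $y$ of expert $p$ is the set of points with a given value of $x^{[p]}$. We write $w(y)$ and $z_j(y)$ for the values of $w_p$ and $z_{j,p}$ on it. For a mass function $g$, possibly signed, $g(y)$ denotes its sum over $y$.

*Minimizer and data.* Put $o_l=(s_{l,2r(l)},+)$ and

$$
\pi(a_l^i,+)=2^{-l}\omega_l,\qquad\pi(o_l)=\sigma_l,\qquad\pi(u_l,\pm)=l^{-2}.
$$

Every other chain point of level $l$ has mass $2^{-l}$. Every remaining point of level $l$ has mass $2^{-l}/r(l)$. Outside $V\times\mathcal X_4$ let $\pi=0$.

The total mass is finite and exceeds one. Multiplying $\pi$, $\varphi_0$ and all $\nu_p$ by a constant multiplies $\varphi_j$ and both sides of (4.1)–(4.3) by that constant. We therefore work with unnormalized masses, and divide by the total mass at the end. This only decreases $G$.

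For the cells of experts 1–4 set $w(y)=1/4$, with two exceptions:

- the cell $(\{s_{l,2r(l)},u_l\},+)$ of expert 3 has $w=1/4-\theta_l$;
- the cells of expert 4 given by $u_l$, or by a triple outside $V$, have $w=0$.

For expert 5 set $w_5(o_l)=\theta_l$, $\ w_5(u_l,+)=1/4+\theta_l$, $\ w_5(u_l,-)=1/4$, and $w_5=0$ elsewhere.

Define the data by $\nu_p=w_p\pi^{[p]}$. Then $W=1$ on $V\times\mathcal X_4$, and $W\le3/4$ outside it. Hence the normalized weights sum to one, and $\pi$ is a minimizer by Proposition 4.1.

The only shares in $(0,1/8)$ are the $\theta_l$, $l\ge\lambda$. For $\theta\le1/8$, let $l\ge\lambda$ be the least index with $\theta_l<\theta$. Then

$$
G(\theta)\le\sum_{j\ge l}\sigma_j\le2\sigma_l\le H(\theta_l)\le H(\theta).
$$

*Initial point.* On the chain points define

$$
\gamma_r(a_l^i,\pm)=\pm\beta_r^i2^{-l},\qquad\gamma_r(b_l^i,\pm)=\gamma_r(c_l^i,\pm)=\mp\beta_r^i2^{-l-1}.
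$$

Let $T_k$ be the set of chain points of level less than $k$. For $k\ge\lambda$ and $r=r(k)$, let $g_k=\gamma_r$ on $T_k$ and at $(a_k^i,\pm)$. Put

$$
g_k(s_{k,j},\pm)=\pm(-1)^j2^{-k}/r\qquad(1\le j\le2r),
$$

and $g_k=0$ elsewhere. The sum of $g_k$ is zero, and $g_k\ge-\pi$.

To obtain $\varphi_0$, start from $\pi+\rho g_\lambda$. For every $r>r_0$, multiply the masses at the two *barrier points* $(a_{\kappa_r}^i,+)$ by $5^{-1/\varepsilon_{\lambda_r}}$. Distribute the removed mass, which is $O(2^{-\lambda})$, so that every point outside $V\times\mathcal X_4$ receives a positive amount.

Every point other than a barrier point keeps at least half of its $\pi$-mass. A cell of experts 1–4 contains at most one barrier point, and in that case it also contains a heavier point. So every such cell keeps at least a quarter of its mass. Also $\varphi_0\ge\pi$ on $\{w_5>0\}$. Consequently $\varphi_0\in\mathcal F$, and

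$$
\varphi_j^{[p]}\ge\nu_p,\qquad R_j\le5\qquad\text{for all }j\ge0.\tag{6.2}
$$

By (A.1), the perturbation $\rho g_\lambda$ contributes at most $C\rho^2\sum_l(l+1)2^{-l}+C2^{-\lambda}$ to $\sum_xd(\pi(x),\varphi_0(x))$. A barrier point contributes at most $2^{-\kappa_r}\omega_{\kappa_r}\varepsilon_{\lambda_r}^{-1}\ln5=O(r^{-2})$. The points outside $V\times\mathcal X_4$ contribute $O(2^{-\lambda})$. Thus

$$
\sum_j\Delta_j\le\sum_j\delta_j\le\mathsf D(\pi\|\varphi_0)\le C\rho^2\le1.\tag{6.3}
$$

### 6.2. Behavior of the iterates

Put $t_\lambda=0$ and $t_k=\min\{t:\Delta_t\le\varepsilon_k\}$ for $k>\lambda$. These times are finite and nondecreasing. Let $\tau_r=t_{\lambda_r}$.

For a time $t$ specified by the context, write $\xi=\varphi_t-\pi$ and

$$
U_l=(U_l^1,U_l^2),\qquad U_l^i=2^l\xi(a_l^i,+),\qquad M_l=r(l)2^l\xi(o_l),
$$

with $M_l=0$ for $l<\lambda$. At all times,

$$
U_l^i\ge-\omega_l,\qquad M_l\ge-l2^l\sigma_l,\qquad U_0=O(\rho).\tag{6.4}
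$$

The first two bounds follow from $\varphi_t\ge0$. The third follows from $\mathsf D(\pi\|\varphi_t)\le C\rho^2$ and (A.1).

**Lemma 6.1.** *Suppose that $\Delta_t\le\varepsilon$ and $\eta_l:=\sqrt{2^l\varepsilon}\le1$. With $r=r(l)$,*

$$
U_l-U_{l+1}=M_l\beta_r+O(r^2\eta_l).\tag{6.5}
$$

*At the points of level $l$,*

$$
\begin{aligned}
2^l\xi(a_l^i,\pm)&=\pm U_l^i+O(\eta_l),\\
2^l\xi(v,\pm)&=\mp\tfrac12U_{l+1}^i+O(\eta_l)\qquad(v=b_l^i,c_l^i),\\
r2^l\xi(s_{l,j},\pm)&=\pm(-1)^jM_l+O(r^2\eta_l).
\end{aligned}\tag{6.6}
$$

**Proof.** By (4.1), every cell satisfies $w(y)\,d(\pi(y),\varphi_t(y))\le\varepsilon$, and the mass outside $V\times\mathcal X_4$ is at most $4\varepsilon$. Suppose that $w(y)=1/4$ and $\pi(y)=O(2^{-l})$. By (A.1), the sum of $\xi$ over $y\cap(V\times\mathcal X_4)$ is $O(\sqrt{2^{-l}\varepsilon}+\varepsilon)=O(2^{-l}\eta_l)$.

Apply this, with the sign $+$, to the pairs $\{b_l^i,a_{l+1}^i\}$, $\{c_l^i,a_{l+1}^i\}$ and $\{s_{l,j},s_{l,j+1}\}$, $j<2r$. This gives (6.6) for the sign $+$. The cells of expert 4 then give it for the sign $-$. Finally, the block $\{a_l^i,b_l^i,c_l^i\}\cup S_l^i$ gives (6.5), since $|S_l^i|=r\beta_r^i$ for $l\ge\lambda$. □

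The next lemma shows that no mass on the first $k$ levels is too small at time $t_k$.

**Lemma 6.2.** *For $k\ge\lambda$ and every point $x$ of level $l\le k$,*

$$
\big|\ln\big(\varphi_{t_k}(x)/\pi(x)\big)\big|\le C2^{l/2}.
$$

*If $x$ is a chain point, then also $\varphi_{t_k}(x)\ge2^{-l-1}(l+2)^{-2}$.*

**Proof.** For $k=\lambda$ this follows from the definition of $\varphi_0$. Let $k>\lambda$, and use Lemma 6.1 with $t=t_k$ and $\varepsilon=\varepsilon_k$. For $l\le k$ we have $\eta_l\le e_l$ and $r(l)^2\eta_l\le r(k)^2e_k\le\rho$.

The numbers $\eta_l$ grow geometrically. Summing (6.5) and using (6.4), we therefore get, for $l\le l'\le k$,

$$
U_l^i\ge U_{l'+1}^i-Cr(l')^2\eta_{l'}-\sum_{j\ge\max(l,\lambda)}j2^j\sigma_j.\tag{6.7}
$$

As $\lambda$ is large, the last sum is at most $\min\{\rho,\frac12(l+2)^{-2}\}$.

Take $l'=\max(l,\lambda)$. Then

$$
Cr(l')^2\eta_{l'}\le r(l')^3e_{l'},\qquad\omega_l-\omega_{l'+1}\ge(l+2)^{-2}+r(l')^3e_{l'}.
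$$

Together with $U_{l'+1}^i\ge-\omega_{l'+1}$, this yields

$$
2^l\varphi_{t_k}(a_l^i,+)=\omega_l+U_l^i\ge\tfrac12(l+2)^{-2},\qquad U_l^i\ge-\omega_\lambda-\rho\ge-2\rho.
$$

Also $U_{k+1}^i\ge-\rho$ by (6.4). Taking $l=0$ in (6.7) gives the upper bounds $U_{l'+1}^i\le C\rho$. Hence $U_l=O(\rho)$ for $l\le k+1$, which settles the points $(a_l^i,+)$. By (6.5), $M_l=O(\rho)$ for $l\le k$.

At $o_l$, relation (6.2) gives $\theta_l\sigma_l\le\varphi_{t_k}(o_l)\le C$. This suffices because $\theta_l\ge(l+2)^{-4}$. At all other points of level at most $k$, (6.6) gives $\varphi_{t_k}/\pi=1+O(\rho)$. □

We now make the ratchet of Section 2 precise.

**Lemma 6.3.** *For $r\ge r_0$,*

$$
\sum_{x\in T_r}\gamma_r(x)\ln\frac{\varphi_{\tau_{r+1}}(x)}{\varphi_{\tau_r}(x)}\ge-C2^{-r/2}-C\sum_{\tau_r\le j<\tau_{r+1}}\delta_j.
$$

**Proof.** Let $\lambda_r\le k<\lambda_{r+1}$ and $t_k\le j<t_{k+1}$. Then $\varepsilon_{k+1}<\Delta_j\le\delta_j$. In this proof $y$ runs over the cells of experts 1–4 with $w(y)>0$. Put

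$$
F(x)=\sum_{y\ni x}w(y)(1-z_j(y)).
$$

If $g_k(x)\ne0$ and $x\ne o_k$, then $R_j(x)=\sum_{y\ni x}w(y)/z_j(y)$, and the four shares sum to one. Jensen's inequality and $\ln z\le z-1$ give

$$
F(x)\le\ln R_j(x)\le F(x)+\sum_{y\ni x}w(y)q(z_j(y)).
$$

At $o_k$ we have $0<g_k(o_k)\le2^{-k}$, so only a lower bound is needed. Dropping expert 5 and using the Cauchy–Schwarz inequality, we get $R_j(o_k)\ge(1-\theta_k)^2/\sum_{y\ni o_k}w(y)z_j(y)$. Hence $\ln R_j(o_k)\ge F(o_k)-3\theta_k$. Since $g_k\ge-\pi$ and $2^{-k}\theta_k=2\varepsilon_{k+1}$,

$$
\sum_xg_k(x)\ln R_j(x)\ge\sum_yw(y)g_k(y)(1-z_j(y))-Q_j-6\varepsilon_{k+1}.
$$

By construction, $g_k(y)=0$ for all but eight cells. These come from the three remainder blocks and from $\{s_{k,2r},u_k\}$. For these four blocks, $2^k|g_k(y)|$ equals $1$, $1$, $1-1/r$ and $1/r$, respectively. Each of the eight cells has $\pi(y)\ge k^{-2}$. By (A.2),

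$$
|g_k(y)(1-z_j(y))|\le k^24^{-k}+2\pi(y)q(z_j(y)).
$$

Moreover $k^24^{-k}\le\varepsilon_{k+1}$, because $k\ge\lambda$ is large. By (4.3),

$$
\sum_xg_k(x)\ln R_j(x)\ge-3Q_j-14\varepsilon_{k+1}\ge-C\delta_j.\tag{6.8}
$$

For $\lambda_r\le k\le\lambda_{r+1}$ put $L_k=\sum_{T_k}\gamma_r\ln(\varphi_{t_k}/\pi)$. If $k<\lambda_{r+1}$, then $g_k=\gamma_r$ on $T_k$. The other nonzero values of $g_k$ lie on level $k$, and their absolute values sum to $O(2^{-k})$. Summing (6.8) over $j$ and applying Lemma 6.2 at times $t_k$ and $t_{k+1}$, we obtain

$$
L_{k+1}-L_k\ge-C2^{-k/2}-C\sum_{t_k\le j<t_{k+1}}\delta_j.
$$

Sum this over $\lambda_r\le k<\lambda_{r+1}$. By Lemma 6.2, discarding the levels $l\ge r$ from $L_{\lambda_r}$ and $L_{\lambda_{r+1}}$ changes them by $O(2^{-r/2})$. This proves the lemma. □

The barrier points force the iterate at time $\tau_r$ to lie close to the $r$th ray.

**Lemma 6.4.** *For each $r\ge r_0$ there is $m_r\in[0,C\rho]$ such that every $x\in T_r$ of level $l$ satisfies*

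$$
\varphi_{\tau_r}(x)=\pi(x)+m_r\gamma_r(x)+O(2^{-l}/r).
$$

**Proof.** For $r=r_0$ take $m_r=\rho$. For $r>r_0$ use Lemma 6.1 with $t=\tau_r$ and $\varepsilon=\varepsilon_{\lambda_r}$.

By (6.3), $\tau_r\le1/\varepsilon$. Since $R_j\le5$, the masses at $(a_{\kappa_r}^i,+)$ do not yet exceed their $\pi$-values. Thus $-\omega_{\kappa_r}\le U_{\kappa_r}^i\le0$.

For $\lambda\le l<\lambda_{r-1}$, the term of expert 5 in (4.1) gives $\theta_l\,d(\sigma_l,\varphi_t(o_l))\le\varepsilon$. By (A.1) and (6.1), $\sum_{l<\lambda_{r-1}}|M_l|\le3/r$.

The errors in (6.5) over the levels below $\kappa_r$ sum to $O(r^2\eta_{\kappa_r})=O(1/r)$. Since $r\le\lambda_{r-1}$, it follows that

$$
U_l=M'\beta_{r-1}+M''\beta_r+O(1/r)\qquad(l\le r),
$$

where $M'=\sum_{\lambda_{r-1}\le j<\lambda_r}M_j$ and $M''=\sum_{\lambda_r\le j<\kappa_r}M_j$.

By (6.4), both $M'$ and $M''$ are at least $-1/r$, and $M'+M''=U_0^1+U_0^2+O(1/r)=O(\rho)$. So both are $O(\rho)$. With $m_r=\max(M'+M'',0)$ we get $U_l=m_r\beta_r+O(1/r)$ for $l\le r$. Now apply (6.6). □

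**Proof of Proposition 6.1.** Only the failure of convergence remains to be shown. Put

$$
E_r=\sum_{T_r}d(\pi,\varphi_{\tau_r}),\qquad\zeta=\pi+m_r\gamma_r.
$$

The function $\zeta$ is positive on $T_r$. Lemmas 6.2 and 6.4 and (A.1) give

$$
\sum_{T_r}d(\zeta,\varphi_{\tau_r})\le Cr^{-2},\qquad E_r\le C(m_r+1/r)^2.\tag{6.9}
$$

For positive $\varphi$ and $\varphi'$ we have the pointwise identity

$$
d(\pi,\varphi')-d(\pi,\varphi)=d(\zeta,\varphi')-d(\zeta,\varphi)+(\zeta-\pi)\ln(\varphi'/\varphi).
$$

Sum it over $T_r\subset T_{r+1}$, with $\varphi=\varphi_{\tau_r}$ and $\varphi'=\varphi_{\tau_{r+1}}$. Since $d\ge0$, (6.9) and Lemma 6.3 imply

$$
E_{r+1}\ge E_r-Cr^{-2}-C\rho\sum_{\tau_r\le j<\tau_{r+1}}\delta_j.
$$

The point $(a_0^1,-)$ alone gives $E_{r_0}\ge d(1,1-\rho\beta_{r_0}^1)\ge\rho^2/100$. By (6.3) and $r_0\ge\rho^{-3}$,

$$
E_r\ge\rho^2/100-C\rho^3\ge\rho^2/200\qquad(r\ge r_0).
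$$

The second inequality in (6.9) now shows that $\liminf m_r>0$.

At time $\tau_r$ we have $U_0=m_r\beta_r+O(1/r)$. These vectors do not converge, since $m_r$ is eventually bounded away from zero and $(\beta_r)$ has distinct cluster points. The times $\tau_r$ are nondecreasing. Hence at least one of the sequences $(\varphi_k(a_0^i,+))_k$, $i=1,2$, has no limit. □

**Remark 6.1.** Replacing each value of each variable by a unit interval turns the example into one with continuous variables and piecewise constant pdfs.

**Example 6.1.** Let $H(\theta)=\exp(-\exp(\theta^{-a}))$ with $a>0$. Then $J(H)=\int_0^1\theta^{-a-1/2}\,\mathrm d\theta$. Among problems with $\varphi_0\in\mathcal F$ and $\mathsf D(\pi\|\varphi_0)<\infty$, the bound $G\le H$ near zero therefore guarantees convergence exactly when $a\ge1/2$.

## 7. Summary and conclusions

For initial pdfs in $\mathcal F$ from which some minimizer has finite divergence, the following has been proved about the working hypothesis of [1].

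- If $J(G)=\infty$, the iterates converge to a minimizer in total variation and in Kullback–Leibler divergence (Proposition 5.1). No finiteness of the ranges, lower bound on the iterates, or uniqueness of the minimizer is required.
- For consistent experts, and for any two experts, convergence in total variation needs no further assumption (Corollary 5.1).
- No positive nondecreasing bound $H$ on $G$ with $J(H)<\infty$ is sufficient, even for four discrete variables and five experts (Proposition 6.1).

The integral condition is sharp among upper bounds on $G$. It is not necessary for an individual problem, as the case of two experts shows. We have not determined whether oscillation can occur with three or four experts, or how far the assumption of finite divergence can be weakened.

## A. Elementary inequalities

**Lemma A.1.** *For $a\ge0$, $b>0$, $z>0$ and $P\ge1$,*

$$
(\sqrt a-\sqrt b)^2\le d(a,b)\le\frac{(a-b)^2}b,\qquad|a-b|\le2\sqrt{a\,d(a,b)}+d(a,b),\tag{A.1}
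$$

$$
\max\{|z-1|,|1/z-1|\}\le\sqrt{q(z)}+q(z),\tag{A.2}
$$

$$
(z-1)^2\le4\ell(z)\quad(z\le2),\qquad z\le7\ell(z)\quad(z\ge2),\tag{A.3}
$$

$$
\ell(z)\le P\,\ell(1/z)\quad(z\le P).\tag{A.4}
$$

**Proof.** The bounds on $d$ follow from $\ln t\le t-1$, applied to $t=\sqrt{b/a}$ and $t=a/b$; the case $a=0$ is immediate. The last part of (A.1) follows from $|a-b|\le|\sqrt a-\sqrt b|\,(2\sqrt a+|\sqrt a-\sqrt b|)$.

Since $q(z)=q(1/z)=(z-1)^2/z$, it suffices to prove (A.2) for $z>1$. There it reduces to $1/z\le1/\sqrt z$.

The first part of (A.3) follows from $\ell(z)=\int_1^z(t-1)t^{-1}\,\mathrm dt$. The second holds at $z=2$, and $\ell(z)/z$ increases for $z\ge1$.

Finally, $P\ell(1/z)-\ell(z)$ vanishes at $z=1$ and has derivative $(z-1)(P-z)/z^2$. This gives (A.4). □
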